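# Asymptotic Normality of the Measure Transformed Quasi Likelihood Ratio Test via a Single Characteristic Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a simplified proof is given for the theorem of Halay, Todros and Hero on asymptotic normality of the measure-transformed Gaussian quasi likelihood ratio test (MT-GQLRT). The test statistic is a ratio of two sums. The usual proofs establish limit theorems for these sums and then transfer them to the ratio. Here, the distribution function of the ratio is read off from the sign of a single sum, whose characteristic function is evaluated by one application of dominated convergence. The proof invokes no central limit theorem, law of large numbers, Slutsky theorem, delta method or auxiliary moment lemma. The assumptions and the conclusion are the original ones. Positivity of the asymptotic variance is proved, and samples whose weights all vanish are covered.

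## I. Introduction

A binary hypothesis test uses observed data to choose between two candidate distributions. When the likelihoods are unavailable, one may replace them by Gaussian densities with matching means and covariances. The MT-GQLRT of Halay, Todros and Hero [1] performs this matching after reweighting the distribution of the data, which can suppress outliers. Its threshold, power analysis and tuning all rest on [1, Theorem 1], which states that the test statistic is asymptotically normal.

The proof in [1] has two parts. An auxiliary lemma bounds moments through matrix norm inequalities, repeated use of Hölder's inequality and the expansion of a quartic. The central limit theorem (CLT) is then applied to the numerator of the statistic, the strong law of large numbers to its denominator, and Slutsky's theorem to their ratio.

Other routes are available, since the statistic is a self-normalized importance sampling estimator, for which asymptotic normality is classical [2]. One approach combines the multivariate CLT with the delta method [3, App. A.1], [4, Sec. S1.4]. Another regards the ratio as the root of an estimating equation, following Fieller [5]. Owen [6] analyzes a related estimator in this way, and concludes through a uniform law of large numbers, the CLT and Slutsky's theorem. Closest to the present argument is Huber's treatment of monotone estimating equations [7], [8, Sec. 7.2]. It brackets the distribution function of the root between two sign probabilities of a sum, and then verifies Lindeberg's condition for the resulting triangular array.

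In this paper, Huber's bracket is combined with the fact that the relevant sum is *linear* in two fixed random variables. One integrable function then dominates the remainder of its characteristic function for all sample sizes, so no triangular-array theory is needed. The resulting proof has the following features: 1) The numerator and the denominator are handled by one limit computation, which is the textbook proof of the scalar CLT with one additional term. 2) The auxiliary lemma is replaced by a single growth bound. 3) A vanishing denominator needs no separate probability estimate. 4) Non-degeneracy, which is asserted without an argument in [1], is proved.

The individual devices are not new. Clearing the denominator of a ratio goes back at least to Geary [9]. It is combined with characteristic functions in the inversion formulas of Gurland [10] and Broda and Kan [11]. The dominated-convergence expansion is standard [12, Secs. 3.3–3.4], and polynomial growth bounds with unspecified constants are used for a related test by Todros [13]. The contribution is their assembly into a short and complete proof of the theorem.

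Section II fixes the setting and recalls the test. Section III states the theorem and compares the proofs. Section IV illustrates two boundary cases, and Section V concludes. The whole proof appears in the Appendix.

## II. Preliminaries

### A. Problem formulation

Let $\mathbf X,\mathbf X_1,\mathbf X_2,\ldots$ be i.i.d. random vectors in $\mathbb C^p$ with distribution $P_k$ under hypothesis $H_k$, $k=0,1$. Expectation under $P_k$ is written $\mathrm E[\,\cdot\,;P_k]$. Both distributions are absolutely continuous with respect to Lebesgue measure on $\mathbb C^p\cong\mathbb R^{2p}$.

This is the setting of [1]. There, $P_0$ and $P_1$ are dominated by a measure $\rho$ with respect to which the Gaussian models have the densities (2) below. Since (2) is also their Lebesgue density and is strictly positive, $\rho$ is Lebesgue measure. Subsection IV-B shows that an arbitrary dominating measure cannot be allowed.

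### B. Review of the MT-GQLRT

**Definition 1** ([1]). *An MT-function is a measurable $u:\mathbb C^p\to[0,\infty)$ with $0<\mathrm E[u(\mathbf X);P_k]<\infty$ for $k=0,1$. The transform of $P_k$ is the probability measure whose density with respect to $P_k$ is*

$$\varphi_{u,k}(\mathbf x)\triangleq\frac{u(\mathbf x)}{\mathrm E[u(\mathbf X);P_k]}.\tag{1}$$

Let $\boldsymbol\mu_k^{(u)}$ and $\boldsymbol\Sigma_k^{(u)}$ be the mean and covariance of this transformed measure. When the covariance is non-singular, the proper complex Gaussian density with these moments is

$$\phi_k^{(u)}(\mathbf x)\triangleq\frac{\exp\big(-(\mathbf x-\boldsymbol\mu_k^{(u)})^H(\boldsymbol\Sigma_k^{(u)})^{-1}(\mathbf x-\boldsymbol\mu_k^{(u)})\big)}{\det[\pi\boldsymbol\Sigma_k^{(u)}]}.\tag{2}$$

With $\psi_u\triangleq\log(\phi_1^{(u)}/\phi_0^{(u)})$, the MT-GQLRT selects $H_1$ when

$$T_u\triangleq\frac{\sum_{n=1}^N u(\mathbf X_n)\psi_u(\mathbf X_n)}{\sum_{n=1}^N u(\mathbf X_n)}\tag{3}$$

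exceeds a threshold $t$. If the denominator vanishes, $T_u$ may be assigned any real value.

## III. Asymptotic Performance Analysis

In this section, the theorem is stated and the ingredients of its proof are compared with those of the earlier arguments.

### A. Asymptotic normality

Define

$$\eta_k^{(u)}\triangleq\mathrm E[\varphi_{u,k}(\mathbf X)\psi_u(\mathbf X);P_k],\qquad
\lambda_k^{(u)}\triangleq\frac1N\,\mathrm E\big[\varphi_{u,k}^2(\mathbf X)\big(\psi_u(\mathbf X)-\eta_k^{(u)}\big)^2;P_k\big].\tag{4}$$

**Theorem 1** (Asymptotic normality [1, Theorem 1]). *Suppose that:*

*A-1) The pairs $(\boldsymbol\mu_0^{(u)},\boldsymbol\Sigma_0^{(u)})$ and $(\boldsymbol\mu_1^{(u)},\boldsymbol\Sigma_1^{(u)})$ are distinct.*

*A-2) Both matrices $\boldsymbol\Sigma_k^{(u)}$ are invertible.*

*A-3) $\mathrm E[(1+\|\mathbf X\|^4)\,u^2(\mathbf X);P_k]<\infty$ for $k=0,1$.*

*Then, for $k=0,1$, $\eta_k^{(u)}$ is finite, $0<\lambda_k^{(u)}<\infty$, and under $H_k$*

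$$Z_N\triangleq\frac{T_u-\eta_k^{(u)}}{\sqrt{\lambda_k^{(u)}}}\xrightarrow[N\to\infty]{D}\mathcal N(0,1).\tag{5}$$

*[Proved in the Appendix]*

Let $Q(\cdot)$ be the upper tail of $\mathcal N(0,1)$. Taking $k=0$ in (5) gives the calibration of the test used in [1].

**Corollary 1** (Asymptotic size). *Under A-1–A-3, for $0<\alpha<1$ and $t=\eta_0^{(u)}+\sqrt{\lambda_0^{(u)}}\,Q^{-1}(\alpha)$, the false alarm probability tends to $\alpha$ as $N\to\infty$.*

### B. Comparison with earlier proofs

Apart from Fubini's theorem and dominated convergence, the proof quotes one result.

**Lévy's continuity theorem** [12, Sec. 3.3]. *Let $V,V_1,V_2,\ldots$ be real random variables with $\mathrm E[e^{isV_N}]\to\mathrm E[e^{isV}]$ for all $s\in\mathbb R$. Then $V_N\to V$ in distribution. In particular, if $\Pr[V=0]=0$, then $\Pr[V_N<0]$ and $\Pr[V_N\le0]$ both tend to $\Pr[V\le0]$.*

TABLE I: LIMIT THEOREMS QUOTED BY EACH APPROACH

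| Approach | Quoted results |
|---|---|
| Separate limits [1] | Scalar CLT, law of large numbers, Slutsky's theorem |
| Linearization [3], [4] | Multivariate CLT, delta method |
| Monotone equation [7], [8] | Lindeberg's CLT for triangular arrays, with its condition verified |
| This paper | Lévy's continuity theorem |

The earlier approaches can also be written briefly once the results in Table I are granted. The saving lies in the total argument on which the theorem depends. The usual proof of each CLT in the table already consists of a characteristic function expansion followed by Lévy's theorem, and the ratio must still be dealt with afterwards. Here the simplest of these expansions finishes the proof. Indeed, for $z=0$, Step 3 of the Appendix is the usual proof of the scalar CLT, and the random denominator costs only the term $b$ in that step.

## IV. Examples

### A. Vanishing weights

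Let $u$ be the indicator of a ball $B$ with $0<P_k(B)<1$, so that observations outside $B$ are discarded. For every $N$, the denominator of (3) vanishes with probability $(1-P_k(B))^N>0$. The bracket (8) in the Appendix remains valid whatever value is assigned to $T_u$ on this event.

### B. Discrete observations

Let $p=1$ and $u\equiv1$. Take $P_0$ uniform on $\{\pm1,\pm i\}$ and $P_1$ uniform on $\{\pm2,\pm2i\}$. The means are zero and the variances are $1$ and $4$, so A-1–A-3 hold. However, $\psi_u(x)=\tfrac34|x|^2-\log4$ is almost surely constant under each hypothesis. Hence $\lambda_0^{(u)}=\lambda_1^{(u)}=0$ and (5) is undefined. Non-degeneracy therefore depends on the absolute continuity in Subsection II-A as well as on A-1.

## V. Conclusion

Asymptotic normality of the MT-GQLRT was proved under its original assumptions by clearing the denominator before taking any limit. Non-negativity of the weights turns the problem into one about the sign of a single sum, and one characteristic function settles that problem.

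## Appendix: Proof of Theorem 1

Fix $k$ and compute all probabilities and expectations under $H_k$. Write $\psi=\psi_u$, $\eta=\eta_k^{(u)}$ and $W=\varphi_{u,k}(\mathbf X)$.

**Step 1: Normalization.** By A-2, $\psi$ is a real polynomial of degree at most two on $\mathbb R^{2p}$. For each real $c$ there is thus a constant $C$ with $(\psi(\mathbf x)-c)^2\le C(1+\|\mathbf x\|^4)$, and A-3 gives $\mathrm E[W^2(\psi(\mathbf X)-c)^2]<\infty$. Taking $c=0$ shows that $\eta$ is finite. Taking $c=\eta$ shows that $\sigma^2\triangleq\mathrm E[W^2(\psi(\mathbf X)-\eta)^2]=N\lambda_k^{(u)}$ is finite.

Proportional probability densities are equal, so by A-1 the polynomial $\psi$ is not constant. Choose a direction in which its highest-degree part is non-zero. Each line in that direction meets $\{\psi=\eta\}$ at most twice, so this set is Lebesgue-null by Fubini's theorem, and hence $P_k$-null. As $\Pr[W>0]>0$, it follows that $\sigma>0$.

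Setting $Y\triangleq W(\psi(\mathbf X)-\eta)/\sigma$, we have by (1) and (4)

$$W\ge0,\qquad \mathrm E[W]=1,\qquad \mathrm E[Y]=0,\qquad \mathrm E[Y^2]=1.\tag{6}$$

**Step 2: Clearing the denominator.** Let $(W_n,Y_n)$ be the copy of $(W,Y)$ computed from $\mathbf X_n$, and fix $z\in\mathbb R$. By (3) and $Z_N=\sqrt N\,(T_u-\eta)/\sigma$,

$$V_N\triangleq\sum_{n=1}^N\Big(\frac{Y_n}{\sqrt N}-\frac{zW_n}{N}\Big)=(Z_N-z)\cdot\frac1N\sum_{n=1}^NW_n.\tag{7}$$

When all the weights vanish, (7) reads $0=0$. The last factor is non-negative, and therefore

$$\Pr[V_N<0]\le\Pr[Z_N\le z]\le\Pr[V_N\le0].\tag{8}$$

**Step 3: The limit.** Fix $s\in\mathbb R$ and put

$$a\triangleq\frac{sY}{\sqrt N},\qquad b\triangleq-\frac{szW}{N},\qquad R_N\triangleq N\big(e^{i(a+b)}-1-ia\big).$$

Expanding the exponential shows that $R_N\to-iszW-s^2Y^2/2$ pointwise. The inequalities $|e^{i(a+b)}-e^{ia}|\le|b|$ and $|e^{ia}-1-ia|\le a^2/2$ give

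$$|R_N|\le|sz|\,W+s^2Y^2/2.$$

By (6) and dominated convergence, $\mathrm E[R_N]\to-isz-s^2/2$. Since $\mathrm E[a]=0$ and the summands in (7) are i.i.d.,

$$\mathrm E[e^{isV_N}]=\Big(1+\frac{\mathrm E[R_N]}{N}\Big)^N\xrightarrow[N\to\infty]{}e^{-isz-s^2/2}.$$

This is the characteristic function of $\mathcal N(-z,1)$. By Lévy's continuity theorem, both outer terms of (8) tend to $1-Q(z)$. Hence $\Pr[Z_N\le z]\to1-Q(z)$ for every real $z$, which is (5). $\square$
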